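\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\TV}{D_{TV}}

\title{Globally Optimal Bounded Robustness in\\ Reinforcement Learning via Action Hulls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among the nearly optimal policies of an MDP, one would like to learn the policy that loses least when unknown noise disturbs its observations. Lexicographically Robust Policy Gradient approaches this through a proxy for the loss and an asymptotic convergence theorem, which we show fails on a two-state example. We give a model-free policy gradient scheme for finite MDPs that reaches a \emph{global} optimum, both for that proxy and for the \emph{true worst-case robustness regret}, with polynomial sample complexity and almost sure convergence. Against arbitrary noise it reaches accuracy $\eta$ in fully polynomial time when there are two actions. With $n$ states, a fixed number $m\ge3$ of actions and a fixed discount, it takes time $\exp(\tilde O(\eta^{-(m-2)/2}))\poly(n)$. Under the Exponential Time Hypothesis the exponent $(m-2)/2$ is optimal for every $m\ge 3$, whereas the proxy with a general design kernel requires nearly exponential time in $n$ already with two actions.
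\end{abstract}

\section{Introduction}
Suppose that a controller is trained in a simulator and then deployed with sensors that sometimes report the wrong state. The designer does not know the law of these errors, but is willing to give up an amount $\epsilon$ of simulated return as protection against them. The best use of this budget is an $\epsilon$-optimal policy whose return drops least under the worst plausible noise. We ask whether such a policy can be learned, and at what cost.

\paragraph{Lexicographically Robust Policy Gradient (LRPG)}
\citet{jarne} posed the problem of minimising this drop, the \emph{robustness regret}, over $\epsilon$-optimal policies. As the noise is unknown, they replace the regret by a proxy that measures how far the policy is from being a fixed point of a design kernel $\tilde T$. Their main theorem (Section 4.1 there) assumes ergodicity and a convergent base algorithm. It states that LRPG converges almost surely to a minimiser of the proxy among $\epsilon$-optimal policies, and to a global one if the base algorithm converges globally. It gives no rate and no bound on the regret. Appendix~\ref{app:ex} shows two further difficulties: the iteration can miss the minimiser (Example 1), and an exact minimiser of the proxy can have regret larger than the optimum by any factor, whichever design kernel is used (Example 2).

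\paragraph{Previous Work}
For \emph{several reward functions}, convergence guarantees are available in lexicographic form \citep{skalse,xue} and in constrained form \citep{ding}. These objectives are linear in the occupancy measure, which observational robustness is not. For \emph{evaluating a fixed policy}, the worst observation attack solves an MDP \citep{zhang} and can be viewed as a perturbation of the policy \citep{sun}, and \citet{kraske} compute the largest perturbation of an observation model that a given controller tolerates. For \emph{synthesis}, optimal memoryless policies under partial observation are NP-hard to find \citep{littman,lusena,vlassis}. \citet{mcmahan} deduce that approximately optimal defences against observation attacks are NP-hard, and their efficient algorithms exclude such attacks. We know of no earlier finite-time guarantee of global optimality for the problem of \citet{jarne}, or for their proxy.

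\paragraph{Contributions}
We replace the LRPG convergence theorem, in finite MDPs, by a stronger statement about a different algorithm.
\begin{itemize}
\item We show that once the convex hulls of a policy's action distributions are fixed, the problem reduces to ordinary MDPs. The number of hulls to try can be bounded independently of the number of states (Theorem~\ref{thm:anchor}).
\item Our main result, Theorem~\ref{thm:main}, gives global optimality with explicit sample and time bounds. It covers the true worst-case regret, as well as the proxy for every design kernel. Given a simulator, it needs neither ergodicity nor an assumption on a base algorithm.
\item We prove that the dependence of the running time on the accuracy has the optimal exponent for each $m\ge3$, and that the proxy can be harder to optimise than the regret it stands in for (Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Preliminaries}
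\paragraph{Notation}
An MDP $(X,U,P,R,\gamma)$ has $n$ states, $m\ge2$ actions, rewards in $[0,1]$, initial distribution $\mu_0$ and discount $\gamma<1$. Put $H=1/(1-\gamma)$. Policies are maps $\pi:X\to\Delta(U)$, with value functions $V^\pi,Q^\pi$ and return $J(\pi)=\mu_0\cdot V^\pi$. A star denotes optimal values, and $\Pi^*_\epsilon=\{\pi:J(\pi)\ge J^*-\epsilon\}$. The discounted state distribution is $\mu_\pi(x)=(1-\gamma)\sum_t\gamma^t\Pr_\pi(x_t=x)$. Distances in $\Delta(U)$, including Hausdorff distances, are taken in total variation $\TV$. The notation $\tilde O$ hides logarithmic factors.

\paragraph{Comparing Policies}
The performance difference identity \citep{kl} reads
\begin{equation}\label{eq:pdl}
J(\pi)-J(\pi')=H\sum_x\mu_\pi(x)\,\big(\pi(x)-\pi'(x)\big)\cdot Q^{\pi'}(x,\cdot).
\end{equation}
Since $0\le Q^{\pi'}\le H$, it implies
\begin{equation}\label{eq:lip}
|J(\pi)-J(\pi')|\le H^2\sum_x\mu_\pi(x)\,\TV\big(\pi(x),\pi'(x)\big).
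\end{equation}
Call $\pi$ \emph{$\zeta$-greedy} if $V^*(x)-\pi(x)\cdot Q^*(x,\cdot)\le\zeta$ for all $x$. Such policies form a convex set, and by \eqref{eq:pdl} they satisfy $J(\pi)\ge J^*-H\zeta$.

\paragraph{Simulator}
The learner can sample $\mu_0$, and can sample a next state and reward from any pair $(x,u)$. A \emph{table} consists of one independent transition for each of the $nm$ pairs. If every policy induces an irreducible aperiodic chain, as \citet{jarne} assume, we call the MDP \emph{ergodic}. In that case the tables can also be filled from one trajectory with uniformly random actions.

\section{Observational Robustness with Unknown Noise}
A noise kernel $T:X\to\Delta(X)$ reports $y$ with probability $T(y\mid x)$ when the state is $x$. Following \citet{jarne}, define the disturbed policy $\langle\pi,T\rangle(x)=\sum_yT(y\mid x)\pi(y)$, the robustness regret and the proxy:
\[
\rho(\pi,T)=J(\pi)-J(\langle\pi,T\rangle),\qquad
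K(\pi,T)=\frac12\sum_x\mu_\pi(x)\,\big\|\pi(x)-\langle\pi,T\rangle(x)\big\|_2^2 .
\]
Their weight $\mu_\pi$ can also be read as the stationary distribution. Corollary~\ref{cor:point} treats that reading. We describe what the designer knows about $T$ as follows.

\begin{definition}[Noise Class]
Let $Y_1,\dots,Y_B\subseteq X$ be nonempty, possibly overlapping \emph{cells}, and let $w(\cdot\mid x)$ be a distribution on $\{1,\dots,B\}$ for each $x$. The noise class $\cT$ consists of all kernels of the form
\[
T(\cdot\mid x)=\sum_b w(b\mid x)\,\nu_{x,b},\qquad \nu_{x,b}\in\Delta(Y_b).
\]
We write $\rho_\cT(\pi)=\max_{T\in\cT}\rho(\pi,T)$ and $K_\cT(\pi)=\max_{T\in\cT}K(\pi,T)$.
\end{definition}

The single cell $Y_1=X$ gives \emph{arbitrary noise}, where $\cT$ contains every kernel. Deterministic weights give the state-adversarial model of \citet{zhang}. Singleton cells with $w=\tilde T$ give $\cT=\{\tilde T\}$, and then $K_\cT$ is the LRPG objective.

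\begin{problem}\label{prob}
Given a noise class $\cT$, an objective $F\in\{\rho_\cT,K_\cT\}$ and $\epsilon\ge0$, find a policy attaining
$F^*(\epsilon)=\min\{F(\pi):\pi\in\Pi^*_\epsilon\}$.
\end{problem}

The minimum exists because $J$ and $F$ are continuous on a compact set. For $F=\rho_\cT$ it is the smallest robustness level that an $\epsilon$-optimal policy can have for all $T\in\cT$ at once. We call $\pi$ an \emph{$\eta$-solution} if
\begin{equation}\label{eq:sol}
J(\pi)\ge J^*-\epsilon-\eta\qquad\text{and}\qquad F(\pi)\le F^*(\epsilon)+\eta .
\end{equation}

\section{Characterisation of Robust Policies by Action Hulls}
Noise can only make the agent use action distributions that it already uses somewhere. We therefore consider the \emph{action hulls} $\conv\pi(Y_b)$ and their Minkowski averages
\[
M_\pi(x)=\sum_b w(b\mid x)\conv\pi(Y_b).
\]
For a family $E=(E(x))_{x\in X}$ of nonempty compact subsets of $\Delta(U)$, and $q\in\Delta(U)$, put
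\[
J_-(E)=\min\{J(\pi'):\pi'(x)\in E(x)\ \forall x\},\qquad
\phi(q,E(x))=\tfrac12\max_{q'\in E(x)}\|q-q'\|_2^2\in[0,1].
\]
The next statement expresses, for noise classes, the view of attacks taken by \citet{zhang} and \citet{sun}.

\begin{proposition}\label{prop:hull}
For every policy $\pi$,
\[
\rho_\cT(\pi)=J(\pi)-J_-(M_\pi),\qquad K_\cT(\pi)=\sum_x\mu_\pi(x)\,\phi(\pi(x),M_\pi(x)).
\]
The function $\phi$ is convex and $2$-Lipschitz in $q$. If, for all $x$, every point of $E(x)$ is within $s$ of $E'(x)$, then
\begin{equation}\label{eq:stab}
J_-(E)\ge J_-(E')-H^2s,\qquad \phi(q,E(x))\le\phi(q,E'(x))+2s .
\end{equation}
\end{proposition}
\begin{proof}
The distributions $\nu_{x,b}$ are chosen separately for each $(x,b)$, so $\{\langle\pi,T\rangle:T\in\cT\}=\prod_xM_\pi(x)$. Both formulas follow. The bound on $J_-$ follows from \eqref{eq:lip}. Finally, $\phi$ is a maximum of convex functions, and $\frac12\big|\|z\|_2^2-\|z'\|_2^2\big|\le\|z-z'\|_1$ for $z,z'\in[-1,1]^m$.
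\end{proof}

We now discretise the hulls. Fix $\alpha\in(0,1)$ and let $\cG\subset\Delta(U)$ be the grid of distributions whose entries are multiples of $1/\lceil m/\alpha\rceil$. Every distribution is within $\alpha$ of $\cG$, and $g:=|\cG|\le(m/\alpha+2)^{m-1}$. Set
\begin{equation}\label{eq:S}
k=\big\lceil 2m\,(25m/\alpha)^{(m-2)/2}\big\rceil,\qquad k_b=\min\{|Y_b|,k\},\qquad S=\sum_{b=1}^Bk_b .
\end{equation}

\begin{definition}[Anchor]
An anchor is a tuple $C=(C_1,\dots,C_B)$ in which $C_b$ is the convex hull of a list of $k_b$ points of $\cG$. With $M_C(x)=\sum_bw(b\mid x)C_b$, it defines the sets
\begin{align*}
A_C(x)&=\{q\in\cG:\ q\text{ is within }3\alpha\text{ of }C_b\text{ for every }b\text{ with }x\in Y_b\},\\
E_C(x)&=\{q\in\cG:\ q\text{ is within }\alpha\text{ of }M_C(x)\}.
\end{align*}
The anchor is \emph{admissible} if no $A_C(x)$ is empty.
\end{definition}

There are at most $g^S$ anchors, and membership in $A_C(x)$ or $E_C(x)$ is decided by linear programming. We regard $A_C(x)$ as the action set of a finite MDP in which playing $q$ means drawing $u\sim q$, and likewise for $E_C(x)$. A policy $\theta$ of such an MDP induces the policy $\pi_\theta(x)=\sum_q\theta(x,q)\,q$, with the same state process and the same return $J(\theta)=J(\pi_\theta)$. On the MDP with actions $A_C$, define a stage cost $c\in[0,1]$ and an offset $o_C$ by
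\[
\begin{array}{lll}
c=R, & o_C=J_-(E_C) & \text{if }F=\rho_\cT,\\[2pt]
c(x,q)=\phi(q,E_C(x))/H,\quad & o_C=0 & \text{if }F=K_\cT.
\end{array}
\]
Let $J_c(\theta)$ be the expected discounted cost and put $\Psi_C(\theta)=J_c(\theta)-o_C$.

\begin{theorem}[Anchor Representation]\label{thm:anchor}
Let $\xi=9H^2\alpha$.
\begin{enumerate}
\item[A)] For every admissible anchor $C$ and every policy $\theta$ on $A_C$, we have $F(\pi_\theta)\le\Psi_C(\theta)+\xi$.
\item[B)] For every policy $\pi$ there are an admissible anchor $C$, with each $C_b$ at Hausdorff distance at most $2\alpha$ from $\conv\pi(Y_b)$, and a policy $\theta'$ on $A_C$ such that $J(\theta')\ge J(\pi)-\xi$ and $\Psi_C(\theta')\le F(\pi)+\xi$.
\end{enumerate}
\end{theorem}
\begin{proof}
For A), the $3\alpha$-neighbourhood of $C_b$ is convex, so it contains $\conv\pi_\theta(Y_b)$. Every point of $M_{\pi_\theta}(x)$ is therefore within $3\alpha$ of $M_C(x)$, and hence within $4\alpha$ of $E_C(x)$. Proposition~\ref{prop:hull} gives $\rho_\cT(\pi_\theta)\le J(\theta)-J_-(E_C)+4H^2\alpha$. For the proxy it gives
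\[
K_\cT(\pi_\theta)\le\sum_x\mu_{\pi_\theta}(x)\,\phi(\pi_\theta(x),E_C(x))+8\alpha\le J_c(\theta)+8\alpha,
\]
where the last step is Jensen's inequality.

For B), the set $\conv\pi(Y_b)$ is within $\alpha$ of the hull of $k_b$ of its points. This is immediate if $k_b=|Y_b|$, and is Lemma~\ref{lem:poly} in the appendix otherwise. Round these points to $\cG$ to obtain $C_b$. Let $\theta'$ choose at $x$ a grid point $q_x$ within $\alpha$ of $\pi(x)$. Then $q_x\in A_C(x)$, so $C$ is admissible, and $|J(\theta')-J(\pi)|\le H^2\alpha$. Every point of $E_C(x)$ is within $3\alpha$ of $M_\pi(x)$. For the regret, \eqref{eq:stab} thus gives $\Psi_C(\theta')\le\rho_\cT(\pi)+4H^2\alpha$. For the proxy,
\[
\phi(q_x,E_C(x))\le f(x)+8\alpha,\qquad f(x):=\phi(\pi(x),M_\pi(x)).
\]
Applying \eqref{eq:lip} with reward $f$ gives $|(\mu_{\pi_{\theta'}}-\mu_\pi)\cdot f|\le H\alpha$. Hence $\Psi_C(\theta')\le K_\cT(\pi)+(8+H)\alpha$.
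\end{proof}

The objective $F$ couples the actions taken in different states, while $\Psi_C$ is an ordinary discounted cost up to a constant. All the coupling now lies in the choice of the anchor, whose size $S\le Bk$ is bounded independently of $n$.

\section{Global Robustness through Lexicographic Objectives}
\paragraph{Proposed approach}
For each anchor we trace the trade-off between $J$ and $J_c$ by policy gradient, and then select lexicographically among all the policies found. Every run reads the same tables, a device taken from \citet{kmn}, so the number of anchors enters the sample size only through its logarithm.

\subsection{Anchored Lexicographic Policy Gradient}
Given an accuracy $\eta\in(0,1)$ and a failure probability $\delta\in(0,1)$, set
\begin{gather*}
\xi=\frac{\eta}{10},\qquad \alpha=\frac{\xi}{9H^2},\qquad \zeta=\frac{\xi}{2H},\qquad \Lambda=\Big\lceil\frac{4H^2}{\xi}\Big\rceil,\qquad \delta'=\frac{\delta}{3\Lambda^2g^S},\\
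I=\big\lceil20H^4\zeta^{-2}\log(gn/\delta')\big\rceil,\qquad L=\big\lceil H\log(2H^2/\zeta)\big\rceil .
\end{gather*}
The routine $\mathrm{NPG}(A,r)$ is sampled natural policy gradient for action sets $A(x)\subseteq\cG$ and rewards $r\in[0,1]$. It starts from the uniform policy $\theta^1$ and iterates
\[
\theta^{t+1}(x,q)\ \propto\ \theta^t(x,q)\exp\big(\beta\hat Q_t(x,q)\big),\qquad \beta=H^{-1}\sqrt{8\log (g)/I}.
\]
Here $\hat Q_t(x,q)$ is the discounted return of an $L$-step rollout of $\theta^t$ from $(x,q)$, whose $h$-th transition is read from training table $(t,h)$. The routine returns $\frac1I\sum_{t\le I}\theta^t$. Similarly, $\hat J$ and $\hat J_c$ denote averages of $I$ rollouts of length $L$ from $\mu_0$, read from a separate set of evaluation tables.

\begin{algorithm}[ht]
\caption{Anchored Lexicographic Policy Gradient (ALPG)}
\begin{algorithmic}
\STATE \textbf{input} simulator, cells $Y_b$, weights $w$, objective $F$, $\epsilon$, $\eta$, $\delta$
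\STATE draw $IL$ training tables, $IL$ evaluation tables and $I$ initial states
\FOR{each admissible anchor $C$}
\STATE $\theta_\lambda\leftarrow\mathrm{NPG}\big(A_C,\ \lambda R+(1-\lambda)(1-c)\big)$ for $\lambda=0,\frac1\Lambda,\frac2\Lambda,\dots,1$
\STATE extend $\lambda\mapsto\theta_\lambda$ to $[0,1]$ by piecewise linear interpolation
\STATE record the \emph{candidates} $(C,\theta_\lambda)$ for $\lambda=0,\frac1{\Lambda^2},\frac2{\Lambda^2},\dots,1$
\STATE $\hat o_C\leftarrow\hat J\big(\mathrm{NPG}(E_C,1-R)\big)$ if $F=\rho_\cT$, and $\hat o_C\leftarrow0$ otherwise
\STATE compute $\hat J$ and $\hat\Psi=\hat J_c-\hat o_C$ for these candidates
\ENDFOR
\STATE let $\hat J^*$ be the largest $\hat J$ of a candidate; \emph{retain} the candidates with $\hat J\ge\hat J^*-\epsilon-5\xi$
\STATE \textbf{output} $\pi_\theta$ for a retained candidate with the smallest $\hat\Psi$
\end{algorithmic}
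\end{algorithm}

Mixing two policies that are optimal for one Lagrangian is a classical way to meet a constraint \citep{beutler}. We need an approximate version that does not rely on strict feasibility, since an anchor may be barely feasible.

\begin{lemma}\label{lem:path}
Fix an admissible anchor $C$ and suppose that each of its NPG runs returns a $\zeta$-greedy policy. Then for every policy $\theta'$ on $A_C$ some candidate $(C,\theta)$ satisfies $J(\theta)\ge J(\theta')-2\xi$ and $J_c(\theta)\le J_c(\theta')+2\xi$.
\end{lemma}
\begin{proof}
Let $r_\lambda=\lambda R+(1-\lambda)(1-c)$. Changing $\lambda$ by at most $1/\Lambda$ changes the optimal value functions by at most $H/\Lambda$. For any $\lambda\in[0,1]$, the two policies that are mixed to form $\theta_\lambda$ are therefore $(\zeta+2H/\Lambda)$-greedy for $r_\lambda$, and so is $\theta_\lambda$. As $H(\zeta+2H/\Lambda)\le\xi$,
\[
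\lambda\big[J(\theta_\lambda)-J(\theta')\big]+(1-\lambda)\big[J_c(\theta')-J_c(\theta_\lambda)\big]\ge-\xi .
\]
The closed sets $\{\lambda:J(\theta_\lambda)\ge J(\theta')-\xi\}$ and $\{\lambda:J_c(\theta_\lambda)\le J_c(\theta')+\xi\}$ thus cover $[0,1]$. The first contains $1$ and the second contains $0$, so by connectedness they share a point. Rounding this point to a multiple of $\Lambda^{-2}$ moves each $\theta_\lambda(x)$ by at most $1/\Lambda$. By \eqref{eq:lip}, this changes $J$ and $J_c$ by at most $H^2/\Lambda\le\xi$.
\end{proof}

\begin{theorem}[Global Convergence]\label{thm:main}
Consider any finite MDP, any noise class $\cT$ and either objective $F\in\{\rho_\cT,K_\cT\}$. Let $S$ be given by \eqref{eq:S} with $\alpha=\eta/(90H^2)$.
\begin{enumerate}
\item With probability at least $1-\delta$, simultaneously for all $\epsilon\ge0$, the output of ALPG satisfies
\[
J(\hat\pi)\ge J^*-\epsilon-\eta,\qquad F(\hat\pi)\le\min_{\pi\in\Pi^*_\epsilon}F(\pi)+\eta .
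\]
\item ALPG samples $\tilde O(nm^2SH^7\eta^{-2})$ transitions. Its running time is $(mH/\eta)^{O(mS)}$ times a polynomial in $n$, $\log(1/\delta)$ and the description length of $\cT$.
\item Fix $\epsilon$ and let $\hat\pi_j$ be the output for $\eta=\delta=2^{-j}$. Almost surely, the distance from $\hat\pi_j$ to the set of exact solutions of Problem~\ref{prob} tends to zero.
\end{enumerate}
\end{theorem}
\begin{proof}
The anchors and multipliers do not depend on the data. By Lemma~\ref{lem:npg} in the appendix, each NPG run is therefore $\zeta$-greedy except with probability $\delta'$. The evaluation data are independent of these runs. Each Monte Carlo estimate has truncation bias at most $H\gamma^L\le\xi/4$. By Hoeffding's inequality it is within $\xi/2$ of its target except with probability $2\exp(-I\xi^2/(8H^2))\le\delta'$. An anchor involves at most $\Lambda+2$ runs and $2\Lambda^2+3$ estimates, so at most $3\Lambda^2$ events. With probability at least $1-\delta$ none of them fails for any anchor, and we work on this event.

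When $F=\rho_\cT$, the policy $\mathrm{NPG}(E_C,1-R)$ has return in $[o_C,o_C+\xi/2]$. For both objectives, every candidate thus satisfies $|\hat J-J|\le\xi$ and $|\hat\Psi-\Psi_C|\le2\xi$. By Theorem~\ref{thm:anchor}B and Lemma~\ref{lem:path}, every policy $\pi$ has an \emph{associated candidate} with $J\ge J(\pi)-3\xi$ and $\Psi_C\le F(\pi)+3\xi$. For this candidate,
\begin{equation}\label{eq:assoc}
\hat J\ge J(\pi)-4\xi,\qquad \hat\Psi\le F(\pi)+5\xi .
\end{equation}
Taking $\pi$ optimal for $J$ shows that $J^*-4\xi\le\hat J^*\le J^*+\xi$. Using Theorem~\ref{thm:anchor}A, every retained candidate then satisfies
\begin{equation}\label{eq:ret}
J(\pi_\theta)\ge J^*-\epsilon-10\xi,\qquad F(\pi_\theta)\le\hat\Psi+3\xi .
\end{equation}
Now let $\pi$ solve Problem~\ref{prob}. Its associated candidate has $\hat J\ge J^*-\epsilon-4\xi\ge\hat J^*-\epsilon-5\xi$, so it is retained. The output therefore has $\hat\Psi\le F^*(\epsilon)+5\xi$, and \eqref{eq:ret} proves the first claim. The event used does not depend on $\epsilon$.

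The tables contain $2nmIL$ transitions, where $L=\tilde O(H)$ and
\[
I=O\big(H^6\eta^{-2}\,[\,mS\log(mH/\eta)+\log(n/\delta)\,]\big).
\]
There are at most $g^S=(mH/\eta)^{O(mS)}$ anchors. Each takes time polynomial in $n,g,S,\Lambda,I,L$ and the description of $\cT$. This proves the second claim.

For the third, the Borel--Cantelli lemma shows that almost surely $\hat\pi_j$ is a $2^{-j}$-solution for all large $j$. By continuity every limit point solves Problem~\ref{prob}, and the set of policies is compact.
\end{proof}

Since $S\le Bn$, the sample size is polynomial in all parameters. For two actions $S\le4B$, so with a fixed number of cells the time is polynomial in $n$, $H$ and $1/\eta$. For fixed $m\ge3$, $B$ and $\gamma$, it is $\exp(\tilde O(\eta^{-(m-2)/2}))\poly(n)$. Both statements apply to arbitrary noise, where $B=1$.

\begin{remark}
NPG can be replaced by any learning algorithm that returns a $\zeta$-greedy policy with probability $1-\delta'$, at that algorithm's own cost. A policy that is $\zeta$-optimal from every state is $\zeta$-greedy. If a tolerance $\epsilon\ge\eta$ must be met exactly, one runs ALPG with $\epsilon-\eta$ and obtains $\hat\pi\in\Pi^*_\epsilon$ with $F(\hat\pi)\le F^*(\epsilon-\eta)+\eta$.
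\end{remark}

The LRPG theorem asserts convergence to a single policy. A tie-breaking rule provides this too, under either reading of the weights in the proxy.

\begin{corollary}\label{cor:point}
Add every singleton as a cell of weight zero, which leaves $\cT$ unchanged, and draw $z\in[0,1]^{X\times U}$ uniformly once. In round $j$, with $\eta=\delta=2^{-j}$, call a retained candidate \emph{eligible} if its $\hat\Psi$ is within $1/j$ of the smallest retained value. Output an eligible candidate minimising $z\cdot\pi_\theta$. Then the outputs converge almost surely to one solution of Problem~\ref{prob}.

In an ergodic MDP the same holds for $K(\cdot,\tilde T)$ with stationary weights, if $\hat\Psi$ is replaced by the value of that objective under the empirical transition frequencies.
\end{corollary}
\begin{proof}
The solution set is compact and its support function is differentiable almost everywhere. Almost surely it therefore contains a unique minimiser $\pi^\circ$ of $z\cdot\pi$. Also almost surely, \eqref{eq:assoc} and \eqref{eq:ret} hold in all late rounds, so every limit point of the outputs is a solution.

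The candidate associated with $\pi^\circ$ is retained and has $\hat\Psi\le F^*(\epsilon)+\eta$. Because of the singleton cells, it is within $5\alpha$ of $\pi^\circ$ in every state. By \eqref{eq:ret}, all retained candidates have $\hat\Psi\ge F^*(\epsilon+\eta)-\eta$. The function $s\mapsto F^*(\epsilon)-F^*(\epsilon+s)$ is semialgebraic, and by compactness it tends to zero as $s\downarrow0$. Such a function is $O(s^a)$ for some $a>0$ \citep[Chapter 2]{bcr}. As $\eta=2^{-j}$, the candidate associated with $\pi^\circ$ is eventually eligible. Each limit point $\pi$ then satisfies $z\cdot\pi\le z\cdot\pi^\circ$, so it equals $\pi^\circ$.

In an ergodic MDP the stationary distribution is a rational function of the policy and the transition probabilities, with no pole at the true $P$ for any policy. By compactness it is Lipschitz in both arguments for transition probabilities near $P$. Hoeffding's inequality and the Borel--Cantelli lemma show that the empirical frequencies are eventually within $\eta$ of $P$. The new $\hat\Psi$ then differs from the stationary objective by $O(\eta)$, uniformly over candidates. The argument above applies with $O(\eta)$ as the error in $\hat\Psi$.
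\end{proof}

\section{Considerations on Noise Classes}
Bounded sensor errors give each state its own set of possible readings, which suggests that $n$ cells are needed. A small slack in the radius avoids this.

\begin{corollary}
Let $X\subset[0,1]^d$, and let $\cT_r$ contain all kernels that move each state by at most $r$ in the maximum norm. For any $s>0$, ALPG with at most $\lceil1/s\rceil^d$ cells returns, with probability at least $1-\delta$, a policy with
\[
J(\hat\pi)\ge J^*-\epsilon-\eta,\qquad \rho_{\cT_r}(\hat\pi)\le\min_{\pi\in\Pi^*_\epsilon}\rho_{\cT_{r+s}}(\pi)+\eta .
\]
\end{corollary}
\begin{proof}
Partition the cube into boxes of side at most $s$. For each box meeting $X$, take as a cell the states within $r$ of it, and let $w(\cdot\mid x)$ select the box of $x$. The resulting class satisfies $\cT_r\subseteq\cT\subseteq\cT_{r+s}$, and Theorem~\ref{thm:main} applies.
\end{proof}

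The running time of ALPG is exponential in $S$. For arbitrary noise $S$ grows like $\eta^{-(m-2)/2}$. For one design kernel that can report every state, $S=n$ and ALPG amounts to a search over a grid of policies. We show that in both cases the cost is essentially unavoidable.

We use the Exponential Time Hypothesis (ETH) for randomised algorithms, through the following known consequence. There are constants $D$ and $c_0>0$ such that it is NP-hard to distinguish graphs on $N$ vertices, with degrees at most $D$, that have a vertex cover of a given size $\tau$ (\emph{yes-instances}) from those with no cover smaller than $\tau+c_0N$ (\emph{no-instances}). Under ETH this cannot be done in time $\exp(O(N^{1-a}))$ for any $a\in(0,1)$. This combines sparsification \citep{ipz}, PCPs of quasi-linear size \citep{dinur} and the linear-size reductions of \citet{py}.

\begin{theorem}[Optimal Exponents]\label{thm:lower}
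Assume ETH, let $a\in(0,1)$ and fix $\gamma=1/2$. Consider algorithms that are given the MDP explicitly and return an $\eta$-solution with probability at least $2/3$. Up to factors polynomial in the input size:
\begin{enumerate}
\item[A)] For each fixed $m\ge3$, arbitrary noise and $F=\rho_\cT$, no algorithm runs in time
\[\exp\big(O(\eta^{-(1-a)(m-2)/2})\big).\]
\item[B)] For $m=2$, $\cT=\{\tilde T\}$ and either objective, no algorithm runs in time $\exp(O(n^{1-a}))$. This holds for an absolute constant $\eta>0$, even if all entries of $P$ and $\tilde T$ are positive.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a graph as above, with edge set $\cE$. We use rewards in $[-1,1]$, since mapping them affinely to $[0,1]$ only halves differences of returns. Both MDPs have an absorbing sink with reward zero.

\emph{Part A: directions.} We give each vertex a direction in which the action hull can be extended without affecting the other directions. Number the actions $0,\dots,m-1$ and let $\ell=\lceil N^{1/(m-2)}\rceil$. Assign distinct points $\omega_i\in\frac1{4m\ell}\{1,\dots,\ell\}^{m-2}$ to the vertices, and define the unit vectors
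\[
v_i=\frac{(0,\ 1-\|\omega_i\|_2^2,\ 2\omega_i)}{1+\|\omega_i\|_2^2}\in[0,1]^m .
\]
For $i\ne j$ they satisfy
\[
\|v_i-v_j\|_2^2=\frac{4\|\omega_i-\omega_j\|_2^2}{(1+\|\omega_i\|_2^2)(1+\|\omega_j\|_2^2)}\ge\frac1{(4m\ell)^2}.
\]
Let $p_i\in\Delta(U)$ give mass $v_i(u)/m$ to each $u\ne0$ and the rest to action $0$. Put $\sigma=1/(32m^3\ell^2)$, $h_1=1/m$ and $h_0=h_1-\sigma$. Then
\begin{equation}\label{eq:dirs}
v_i\cdot p_i=h_1,\qquad v_i\cdot p_j\le h_0\quad(j\ne i),\qquad v_i(0)=0,\qquad v_i(m-1)\le\tfrac1{2m}\le h_0 .
\end{equation}

\emph{The MDP.} A \emph{leaf} pays a reward and moves to the sink. The leaves $x_i^+$ and $x_i^-$ pay $v_i(u)$ and $-v_i(u)$. The leaves $b_0$ and $b_1$ pay $-h_0$ and $-h_1$. There are also two \emph{calibration} leaves, which pay $\mathbf 1\{u=0\}$ and $\mathbf 1\{u\ne0\}$. A \emph{fork} $[y,y']$ pays nothing, and moves to $y$ under action $0$ and to $y'$ otherwise. We include:
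\begin{itemize}
\item an edge fork $[x_i^+,x_j^+]$ of weight $1$ for each edge $ij$;
\item vertex forks $[x_i^-,b_0]$ of weight $2$ and $[x_i^-,b_1]$ of weight $2D$ for each vertex $i$.
\end{itemize}
Let $W=|\cE|+2N+2DN$ be their total weight, and give each calibration leaf weight $W$. The initial distribution is proportional to the weights. The scaled return $\cJ=6WJ$ is then the weighted sum over forks of the expected leaf reward, plus $2W$ times the sum of the two expected calibration rewards. Define
\[
J_1=4W+|\cE|h_1,\qquad J_2=-2(Nh_0+\sigma\tau+DNh_1),
\]
and for a policy $\pi$ put $t_i=\max_y v_i\cdot\pi(y)\in[0,1]$.

\emph{Yes-instances.} Given a cover $\cW$, play $p_i$ at $x_i^+$ for $i\in\cW$. Use action $0$ or $m-1$ to collect both calibration rewards and to steer each edge fork to an endpoint in $\cW$. Play action $0$ elsewhere. This policy has $\cJ(\pi)=J_1$. Since every graph has a cover, we may set $\epsilon=J^*-J_1/(6W)\ge0$.

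Suppose $|\cW|=\tau$. By \eqref{eq:dirs}, $t_i\le h_0+\sigma\mathbf 1\{i\in\cW\}$. Under any kernel, edge forks and calibration leaves yield at least zero, and the fork $[x_i^-,b_s]$ yields at least $-\max(t_i,h_s)$. Hence $\cJ(\langle\pi,T\rangle)\ge J_2$ for all $T$, and
\begin{equation}\label{eq:yes}
6WF^*(\epsilon)\le J_1-J_2 .
\end{equation}

\emph{No-instances.} Let $\pi$ be any policy. Let $y_0$ maximise and $y_1$ minimise $\pi(y,0)$, and put $\nu=1-\pi(y_0,0)+\pi(y_1,0)\ge0$. Vertex forks yield at most zero, so
\[
\cJ(\pi)\le2W(2-\nu)+\sum_{ij\in\cE}\max(t_i,t_j).
\]
Consider the following kernel $T$. At $x_i^+$ it reports $y_0$, which gives reward at most $\nu$. At $x_i^-$ it reports a state attaining $t_i$. At $[x_i^-,b_s]$ it reports $y_0$ if $t_i\ge h_s$ and $y_1$ otherwise, so the worse leaf is reached with probability at least $1-\nu$ and the fork yields at most $\nu-\max(t_i,h_s)$. At the two calibration leaves it reports $y_1$ and $y_0$ respectively, for a combined reward of $\nu$. Elsewhere it reports the true state. Then
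\[
\cJ(\langle\pi,T\rangle)\le3W\nu-2\sum_i\max(t_i,h_0)-2D\sum_i\max(t_i,h_1).
\]
The two bounds give $2\cJ(\pi)+\cJ(\langle\pi,T\rangle)\le8W+2\Phi(t)$, where
\[
\Phi(t)=\sum_{ij\in\cE}\max(t_i,t_j)-\sum_i\max(t_i,h_0)-D\sum_i\max(t_i,h_1).
\]
Raising a coordinate to $h_0$ from below does not decrease $\Phi$. Nor does lowering one to $h_1$ from above, because degrees are at most $D$. On $[h_0,h_1]^N$ the function $\Phi$ is convex, so it is maximised at a point $t=h_0\mathbf 1+\sigma\mathbf 1_{\cW}$. If $\cW$ leaves $e$ edges uncovered, the value there is
\[
|\cE|h_1-Nh_0-DNh_1-\sigma(|\cW|+e).
\]
Adding an endpoint of each uncovered edge produces a cover, so $|\cW|+e\ge\tau+c_0N$. Thus $2\cJ(\pi)+\cJ(\langle\pi,T\rangle)\le2J_1+J_2-2c_0\sigma N$, which implies
\begin{equation}\label{eq:no}
6W\rho_\cT(\pi)\ge J_1-J_2+2c_0\sigma N-3\big(J_1-\cJ(\pi)\big).
\end{equation}

\emph{Conclusion.} Take $\eta=c_0\sigma N/(24W)$. By \eqref{eq:sol}, \eqref{eq:yes} and \eqref{eq:no}, the quantity $6W\rho_\cT(\pi)-(J_1-J_2)$ of an $\eta$-solution is at most $c_0\sigma N/4$ for a yes-instance and at least $5c_0\sigma N/4$ for a no-instance. It can be computed in polynomial time by solving an MDP (Proposition~\ref{prop:hull}). Since $W=\Theta(N)$, we have $\eta=\Theta(\ell^{-2})$ for fixed $m$, so $\eta^{-(m-2)/2}=O(N)$. This proves A).

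\emph{Part B.} This is a reduction of the kind used for memoryless policies by \citet{littman} and \citet{lusena}. The actions are $0$ and $1$. Each vertex $i$ is a state where action $1$ has reward $-1/2$. Each edge $e=ij$ has two states $e',e''$. Action $0$ moves from $e'$ to $e''$, and has reward $-1$ at $e''$. All other rewards are zero and all other moves lead to the sink. The initial state is uniform over the $Z=N+|\cE|$ states $i$ and $e'$. The kernel $\tilde T$ reports $i$ at $e'$, reports $j$ at $e''$, and is truthful elsewhere. Here $J^*=0$, and we set $\epsilon=\tau/(2Z)$. With $s_i=\pi(i,1)$,
\[
J(\langle\pi,\tilde T\rangle)=-\frac1{2Z}\Big(\sum_is_i+\sum_{ij\in\cE}(1-s_i)(1-s_j)\Big).
\]
A cover of size $\tau$, copied to the edge states, gives an $\epsilon$-optimal fixed point of $\tilde T$, for which $\rho=K=0$. The displayed expression is multilinear, so it is maximised at a $0/1$ vector. In a no-instance it is therefore at most $-\epsilon-c_1$, where $c_1=c_0/(D+2)$. Every $\pi$ with $J(\pi)\ge-\epsilon-c_1/2$ then has $\rho(\pi,\tilde T)\ge c_1/2$. The rewards have range one, and with two actions $K$ is the $\mu_\pi$-average of the squared total variation distance. So \eqref{eq:lip} and the Cauchy--Schwarz inequality give $\rho\le4\sqrt K$, and $K(\pi,\tilde T)\ge(c_1/8)^2$.

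Both objectives thus have a constant gap, both are computable in polynomial time, and $n=O(N)$. Finally, mix every row of $P$ and $\tilde T$ with the uniform distribution, with weight $\varsigma$. This changes $J$, $J^*$, $\rho$ and $K$ by $O(\varsigma)$, uniformly in $\pi$ and $N$. For small enough constants $\varsigma$ and $\eta$, the gaps survive after increasing $\epsilon$ by $O(\varsigma)$.
\end{proof}

The instances in B) are ergodic, and their design kernels fix only constant policies, as the LRPG theorem requires. With two actions, minimising the proxy is therefore intractable on MDPs where Theorem~\ref{thm:main} minimises the true regret against arbitrary noise in polynomial time.

\section{Discussion}
\paragraph{Design kernels}
A design kernel was introduced because the true noise is unknown. The results above show that one can instead optimise against all kernels at once, and that with few actions this is the easier task. A single kernel can impose an arbitrary pattern of couplings between states, whereas arbitrary noise acts on a policy through one convex set of dimension at most $m-1$.

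\paragraph{Shortcomings and Open Questions}
Our results concern tabular memoryless policies. They do not address the local claim that \citet{jarne} make for general parameterisations, and we report no experiments. The constants and the power of $H$ are not optimised, and enumerating anchors is impractical beyond very few actions and cells. The finite-time bounds for the proxy use discounted weights; for stationary weights we prove almost sure convergence only. The lower bounds are conditional on ETH and concern computation. We leave open whether the factor $S$ in the sample size is necessary.

\appendix
\section{Examples on the Limits of LRPG}\label{app:ex}
In both examples the states $x_1,x_2$ are drawn independently at every step, including the first, whatever the action. The MDPs are ergodic, and the discounted and stationary distributions coincide.

\paragraph{Example 1}
Let the states be equally likely, with two actions. Set $R(x_1,u_1)=1$, $R(x_2,u_2)=1/2$, and the other rewards to zero. Use the parameters $\theta_i=\pi(x_i,u_1)\in[0,1]$, so that
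\[
J(\theta)=\tfrac H4(2\theta_1+1-\theta_2).
\]
This is linear, so projected gradient ascent on $J$ converges to the global optimum. Let $\tilde T$ always report $x_2$. Its fixed points are exactly the constant policies, so the hypotheses of the LRPG theorem hold. The proxy is $K=\frac12(\theta_1-\theta_2)^2$. For $\epsilon=H/4$ the only $\epsilon$-optimal constant policy is $(1,1)$, which is thus the unique constrained minimiser.\footnote{The constraint in that theorem is printed as $K_1^*\ge K_1(\theta)-\epsilon$, where $K_1$ is the return. We read it as $\epsilon$-optimality, in line with the problem it is meant to solve.}

An LRPG step adds a nonnegative multiple of $\nabla J$, which we take to be exact, and a multiple of
\[
\mathbb E_x\sum_u\big(\pi_\theta(x,u)-\pi_\theta(y,u)\big)\nabla_\theta\pi_\theta(x,u),\qquad y\sim\tilde T(\cdot\mid x),
\]
and then projects onto $[0,1]^2$. Only $x=x_2$ can contribute to the second coordinate of this vector, and there $y=x_2$, so that coordinate is zero. Since $\partial J/\partial\theta_2<0$, the parameter $\theta_2$ never increases. From any start with $\theta_2<1$ the iterates stay away from $(1,1)$, for all learning rates and multipliers.

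\paragraph{Example 2}
Let $x_2$ have probability $s\le1/10$, with three actions. The rewards are $(1,1-s,0)$ at $x_1$ and $(0,1,1)$ at $x_2$. Take $\epsilon=s^2H$. Playing $u_1$ at $x_1$ and $u_2$ at $x_2$ is optimal and has regret at most $2sH$ under every kernel.

Write $p=\pi(x_1)$ and $q=\pi(x_2)$. Every $\epsilon$-optimal policy has $q_1\le s$ and $p_2\le2s$. For any design kernel other than the identity, $K$ is a fixed positive multiple of $\|p-q\|_2^2$. Moving mass from $q_2$ to $q_3$ leaves $J$ unchanged, so a constrained minimiser of $K$ has $q_2=0$ or $q_2-p_2\le q_3-p_3$. In both cases $q_2\le q_3+2s$, and so $q_3\ge(1-3s)/2$. Under the kernel that always reports $x_2$, its regret is at least
\[
H\big((1-s)(1-3s)/2-s^2\big)\ge(1/2-2s)H .
\]
The ratio to the optimal worst-case regret is unbounded as $s\to0$.

\section{Auxiliary Results}
The first lemma is the polytope approximation theorem of \citet{bi}, closely related to that of \citet{dudley}. We include the proof to fix the constant.

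\begin{lemma}\label{lem:poly}
Every nonempty compact convex set $Z\subseteq\Delta(U)$ is within Hausdorff distance $\alpha$ of the convex hull of at most $k$ of its points, with $k$ as in \eqref{eq:S}.
\end{lemma}
\begin{proof}
Work with Euclidean distances in the affine hull of $\Delta(U)$, of dimension $d=m-1$, with the origin at the uniform distribution. Then $Z$ lies in the unit ball. Let $s=\sqrt{\alpha/m}$ and take a maximal $s$-separated subset of the sphere of radius $2$. The open balls of radius $s/2$ around its points are disjoint and lie between the radii $2-s/2$ and $2+s/2$. Comparing volumes, there are at most $2d(5/s)^{d-1}\le k$ points. Let $Z'\subseteq Z$ be the hull of their projections onto $Z$.

Given a unit vector $v$, let $p$ maximise $v\cdot p$ over $Z$, and choose $t\ge1$ so that $z=p+tv$ is on the sphere. Let $z'$ be a chosen point within $s$ of $z$, and let $p'$ be its projection. Since $(z'-p')\cdot(p-p')\le0$,
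\[
t\,v\cdot(p-p')\le(z-z')\cdot(p-p')-\|p-p'\|_2^2\le s^2/4 .
\]
The support functions of $Z$ and $Z'$ thus differ by at most $s^2/4$ on unit vectors. This bounds their Euclidean Hausdorff distance, and $\TV\le\frac{\sqrt m}2\|\cdot\|_2$ finishes the proof.
\end{proof}

The second lemma is the standard analysis of natural policy gradient as exponential weights \citep{ekm,agarwal}, applied to the averaged policy.

\begin{lemma}\label{lem:npg}
For fixed action sets and rewards, NPG returns a $\zeta$-greedy policy with probability at least $1-\delta'$.
\end{lemma}
\begin{proof}
Let $\theta^*$ be optimal from every state. Fix a start state $x_0$, let $\mu^*$ be the discounted state distribution of $\theta^*$ from $x_0$, and put
\[
Z_t=H\sum_x\mu^*(x)\big(\theta^*(x)-\theta^t(x)\big)\cdot\hat Q_t(x,\cdot)\in[-H^2,H^2].
\]
With at most $g$ actions and any sequence of gains in $[0,H]$, exponential weights has regret at most $\beta^{-1}\log g+\beta H^2I/8=H\sqrt{I\log(g)/2}$ \citep[Theorem 2.2]{cbl}. Applying this in each state gives $\sum_tZ_t\le H^2\sqrt{I\log(g)/2}$.

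Given the past, $\hat Q_t$ underestimates $Q^{\theta^t}$ in expectation by between $0$ and $H\gamma^L$. By \eqref{eq:pdl},
\[
V^*(x_0)-V^{\theta^t}(x_0)\le\mathbb E[Z_t\mid\text{past}]+H^2\gamma^L .
\]
The Azuma--Hoeffding inequality and a union bound over $x_0$ show that, with probability at least $1-\delta'$, for every $x_0$,
\[
\frac1I\sum_{t\le I}\big(V^*(x_0)-V^{\theta^t}(x_0)\big)\le H^2\left(\sqrt{\frac{\log g}{2I}}+\sqrt{\frac{2\log(n/\delta')}{I}}+\gamma^L\right)\le\zeta .
\]
Finally, $V^*(x_0)-\theta^t(x_0)\cdot Q^*(x_0,\cdot)\le V^*(x_0)-V^{\theta^t}(x_0)$, because $Q^*\ge Q^{\theta^t}$. The left side is affine in $\theta^t$, so averaging over $t$ proves the claim.
\end{proof}

\end{document}
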